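# Characterizing the $C^2$ and $C^\infty$ extendability of pseudoconvex functions on a convex body without boundary critical points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be of class $C^k$ near a convex body $K\subset\mathbb R^n$, pseudoconvex on $K$, and without critical points on $\partial K$. For $k=2$ and $k=\infty$ we prove that $f|_K$ has a pseudoconvex $C^k$ extension to $\mathbb R^n$ if and only if $f$ violates the quasiconvexity inequality by $o(r^k)$ within distance $r$ of $K$. For every integer $k\ge 3$ this statement is false in $\mathbb R^4$, and we give a sufficient curvature condition with the optimal exponent. The results yield an exact criterion for the $C^2$ extension of convex functions from convex bodies. Under nondegeneracy assumptions, they also give explicit tests for generalized fractional functions on polytopes.

**JEL Classification:** C61

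**AMS Classification:** 26B25, 52A41, 90C32

**Keywords:** Pseudoconvexity, Smooth extension, Generalized fractional programming

## I. Introduction

The second order characterization of pseudoconvexity concerns $C^2$ functions on open convex sets, whereas feasible regions are usually closed. Carosi and Martein [5] meet this difficulty for the functions

$$f(x)=a^Tx+\frac{c^Tx+c_0}{(d^Tx+d_0)^p},\qquad p>0,\ p\neq1, \tag{1}$$

on the nonnegative orthant, and they deal with it by examining faces and edges. Their analysis raises a general question. Which smooth pseudoconvex functions on a closed convex set are restrictions of equally smooth pseudoconvex functions on an open one?

The closest results concern convex functions. Azagra and Mudarra [2] solve the convex extension problem in the classes $C^1$ (on compact sets) and $C^{1,\omega}$. Higher smoothness is preserved when the Hessian matrix is positive definite (see [9, 12]). For degenerate Hessians on a compact convex set, [3] gives a characterization in the class $C^\infty$. For data of finite order it gives an extension which in general loses $n+1$ derivatives. We know of no earlier exact $C^2$ criterion on general convex bodies, even for convex functions. Generalized convexity brings further obstructions: De Bernardi and Veselý [7] show that every convex body of dimension at least two carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension.

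In this paper we answer the question in the classes $C^2$ and $C^\infty$, for every compact convex set with nonempty interior and every function with no critical point on its boundary (Theorems 8 and 10). The criterion is an inequality on three collinear points, and we show that it fails for each order between $2$ and $\infty$ (Theorem 15). For convex functions on convex bodies we obtain an exact $C^2$ criterion, and we reduce the loss in [3] from $n+1$ derivatives to two, which is optimal (Corollary 13). Finally we return to (1).

The proofs represent the level sets by a gauge, correct it at each distance scale from the body, and join the corrections. The joining uses the regularized maximum, a standard device in smoothing arguments of Richberg type (see [11] and, for convex functions, [1]). The idea of adding a convex term which is flat on the body comes from [3].

## II. Statement of the problem and preliminaries

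**Definition 1** *A differentiable function $f$ is pseudoconvex on a convex set $S$ if $\nabla f(x)^T(y-x)<0$ for all $x,y\in S$ with $f(y)<f(x)$.*

Such a function is quasiconvex on $S$, and its critical points in $S$ are minimum points. We will use the following known result (see [4, 6]).

**Theorem 2** *A $C^2$ function $F$ on an open convex set is pseudoconvex if and only if:*

*i) $w^TD^2F(x)w\ge0$ whenever $w^T\nabla F(x)=0$;*

*ii) each critical point of $F$ is a local minimum point.*

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $d_K$ be the distance from $K$ and set $K_r=\{d_K\le r\}$. Throughout the paper $2\le k\le\infty$, and we assume:

**(H)** *$f$ is of class $C^k$ on a neighbourhood of $K$, it is pseudoconvex on $K$, and $\nabla f\neq0$ on $\partial K$.*

We call $f$ **$C^k$-extendable** if some pseudoconvex $F\in C^k(\mathbb R^n)$ equals $f$ on $K$. Denote by $H$ the Hessian matrix of $f$. For small $r>0$ define

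$$\Theta(r)=\max\big\{f(z)-\max\{f(x),f(y)\}:\ x,y\in K_r,\ z\in[x,y]\big\},$$

$$\kappa(r)=\max\big\{-w^TH(x)w:\ x\in K_r,\ |w|\le1,\ w^T\nabla f(x)=0\big\}.$$

Both functions are nonnegative and nondecreasing. Condition i) of Theorem 2 holds for $f$ on $\operatorname{int}K$. Since $\nabla f\ne0$ on $\partial K$, it holds on all of $K$ by continuity, and $\kappa(r)\to0$.

The symbol $o(r^\infty)$ means $o(r^m)$ for every $m$. Derivative orders $i\le k$ are always finite. The letters $C,C_i$ denote positive constants, independent of the scale, which may change from line to line.

We begin with two necessary conditions.

**Theorem 3** *If $f$ is $C^k$-extendable, then $\Theta(r)=o(r^k)$ and $\kappa(r)=o(r^{k-2})$.*

*Proof* Let $F$ be an extension. The derivatives of $F-f$ up to order $k$ vanish on $K$, so Taylor's formula gives

$$D^i(F-f)=o(d_K^{\,k-i}),\qquad i\le k. \tag{2}$$

As $F$ is quasiconvex, $\Theta(r)\le2\max_{K_r}|F-f|=o(r^k)$.

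Let $x\in K_r\setminus K$, $|w|\le1$ and $w\perp\nabla f(x)$. The gradient is bounded away from zero near $\partial K$, so there is $w'\perp\nabla F(x)$ with $|w-w'|=o(r^{k-1})$. Then $w'^TD^2F(x)w'\ge0$ and (2) give $w^TH(x)w\ge-o(r^{k-2})$. □

**Remark 4** *Estimate (2) holds for any two $C^k$ functions which agree on $K$. Hence the condition $\Theta(r)=o(r^k)$ depends only on $f|_K$. For finite $k$ it can be tested by replacing each value of $f$ outside $K$ with the value of the Taylor polynomial of order $k$ at the nearest point of $K$.*

After preparing the construction in Section III, we study the converse of Theorem 3 in the cases $k=2$, $k=\infty$ and $3\le k<\infty$.

## III. Building an extension

We need three elementary tools.

First, fix an even convex $\mu\in C^\infty(\mathbb R)$ with $\mu(s)=|s|/2$ for $|s|\ge1$. For $\eta>0$ the regularized maximum is

$$M_\eta(\alpha,\beta)=\frac{\alpha+\beta}2+\eta\,\mu\Big(\frac{\alpha-\beta}\eta\Big).$$

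It is smooth, convex and nondecreasing in each argument, and $M_\eta(\alpha+s,\beta+s)=M_\eta(\alpha,\beta)+s$. It differs from $\max\{\alpha,\beta\}$ by at most $\eta$, and equals it when $|\alpha-\beta|\ge\eta$.

Second, for each $s>0$ there is $\psi_s\in C^\infty(\mathbb R^n)$ with positive definite Hessian such that $\psi_s\le-2$ on $K$ and $\psi_s\ge3$ where $d_K\ge s$. To obtain it, mollify $8d_K/s-4$ and add a small multiple of $|x|^2$.

Third, if $\Gamma(x,t)$ is $C^2$, $\Gamma_t<0$ and $\Gamma(x,F(x))=1$, then

$$w^TD^2F(x)w=-\frac{w^TD_x^2\Gamma\,w}{\Gamma_t}\quad\text{whenever } w^T\nabla F(x)=0. \tag{3}$$

### III.A. The gauge of the level sets

**Lemma 5** *There is $x^*\in\mathbb R^n$ such that $\nabla f(x)^T(x-x^*)>0$ at every noncritical $x\in K$.*

*Proof* Suppose that $f$ has a critical point $x^*\in K$. It is interior to $K$ and is a minimum point. If $f(x)=f(x^*)$ with $x\in K$, then $[x^*,x)$ consists of interior minimum points, so $\nabla f(x)=0$ by continuity. Thus every noncritical $x$ has $f(x)>f(x^*)$, and Definition 1 applies.

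Suppose now that there is no critical point in $K$. Let $S$ be the convex set of minimum points of $f$ on $K$, and fix $x^0\in S$ and $z\in\operatorname{int}K$. The function $\nabla f(x)^T(x-x^0)$ vanishes on $S$ and is positive on $K\setminus S$. For $x\in S$ the gradient is a nonzero inner normal to $K$, so

$$\nabla f(x)^T(z-x^0)=\nabla f(x)^T(z-x)>0.$$

By compactness, $x^*=x^0-s(z-x^0)$ works for small $s>0$. □

We translate so that $x^*=0$. Let $T\subset K$ be a compact set of noncritical points. There is $\lambda>0$ such that

$$\frac{d}{ds}f(sx)\ge\lambda\qquad\text{for } |s-1|\le\lambda \text{ and } x \text{ near } T. \tag{4}$$

Therefore the equation $f(x/\gamma)=t$ has a unique solution $\gamma=\gamma(x,t)$ close to $1$ when $(x,t)$ is near the graph of $f|_T$. We call $\gamma$ the gauge. It is of class $C^k$ and $\gamma(x,f(x))=1$.

Put $y=x/\gamma$. Differentiating $f(y)=t$ and $x=\gamma y$ gives

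$$\gamma_t=-\frac{\gamma}{y^T\nabla f(y)}<0,\qquad w^TD_x^2\gamma\,w=\frac{\gamma\ \dot y^TH(y)\dot y}{y^T\nabla f(y)}, \tag{5}$$

where $\dot y=\big(w-(w^T\nabla_x\gamma)y\big)/\gamma$ is orthogonal to $\nabla f(y)$.

### III.B. From a neighbourhood of $K$ to $\mathbb R^n$

**Theorem 6** *If $f$ satisfies (H) and is pseudoconvex on an open convex neighbourhood $X$ of $K$, then $f$ is $C^k$-extendable.*

*Proof* Choose $s>0$ so small that $K_{2s}\subset X$, $f$ is $C^k$ near $K_{2s}$, and $\nabla f\ne0$ on $K_{2s}\setminus\operatorname{int}K$. Apply Lemma 5 to $K_{2s}$ and take $x^*=0$.

Choose a number $t_0$ below the minimum of $f$ on $K_{2s}\setminus\operatorname{int}K$. If $K$ contains critical points, we also require $t_0>\min_Kf$, which is possible by the first part of the proof of Lemma 5. Then $T=\{x\in K_{2s}:f(x)\ge t_0\}$ contains no critical point. Let $\gamma$ be its gauge and set $\xi(y)=\nabla f(y)/(y^T\nabla f(y))$ for $y\in T$.

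We claim that there are $0<\alpha<\beta$ such that, for $x,y\in T$ and $\Delta=f(x)-f(y)$,

$$\xi(y)^Tx-1\le\max\{\alpha\Delta,\beta\Delta\}. \tag{6}$$

If $|\Delta|\le\Delta_0$, with $\Delta_0$ small, the point $x/\gamma(x,f(y))$ lies in $X$ and has the same value as $y$. Quasiconvexity gives $\xi(y)^Tx\le\gamma(x,f(y))$. Then (6) follows because $\gamma_t$ lies between two negative constants. For $\Delta\ge\Delta_0$ it is enough to enlarge $\beta$. For $\Delta\le-\Delta_0$, pseudoconvexity and compactness bound the left side by a negative constant, and it is enough to reduce $\alpha$.

Set $\theta(\Delta)=\max\{\alpha\Delta/2,2\beta\Delta\}$ and define on $\mathbb R^{n+1}$

$$\gamma^*(x,t)=\max_{y\in T}\big[\xi(y)^Tx-\theta(t-f(y))\big].$$

This function is Lipschitz and convex in $x$, and $\gamma^*+\alpha t/2$ is nonincreasing in $t$. By (6), and by the choice $y=x$, we have $\gamma^*(\sigma x,f(x))=\sigma$ for $x\in T$ and $\sigma\in[1/2,2]$. So $\gamma^*=\gamma$ near each point $(x,f(x))$ with $x\in\operatorname{int}T$, and $\gamma^*$ is $C^k$ there.

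Let $\tilde\gamma$ be a mollification of $\gamma^*$ with $|\tilde\gamma-\gamma^*|\le\delta$, and put

$$\Gamma=M_\delta(\gamma^*,\ \tilde\gamma+\delta\psi_s).$$

Then $\Gamma$ is convex in $x$ and $\Gamma+\alpha t/2$ is nonincreasing in $t$. Hence $\Gamma(x,\Phi(x))=1$ defines a function $\Phi$ on $\mathbb R^n$. We examine it on three regions.

- On $K\times\mathbb R$ we have $\Gamma=\gamma^*$, so $\Phi=f$ on $K\cap T$.
- Near the points with $d_K\ge s$ we have $\Gamma=\tilde\gamma+\delta\psi_s$, which is smooth.
- On the compact set $K_s\setminus\operatorname{int}K\subset\operatorname{int}T$ we have $|\Gamma-\gamma^*|\le C\delta$, so $|\Phi-f|\le C\delta$. For small $\delta$, the point $(x,\Phi(x))$ therefore lies where $\gamma^*$ is $C^k$.

By the implicit function theorem, $\Phi$ is $C^k$ near $\mathbb R^n\setminus\operatorname{int}K$. The function $F$ equal to $f$ on $K$ and to $\Phi$ elsewhere is thus $C^k$.

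The conditions of Theorem 2 hold for $F$ at the points of $K$. Outside $K$, condition i) follows from (3). If $x\notin K$ is critical, then $x$ minimizes the convex function $\Gamma(\cdot,\Phi(x))$, so $\Phi\ge\Phi(x)$ everywhere. This gives ii), and $F$ is pseudoconvex. □

### III.C. Joining the scales

From now on $\gamma$ is the gauge for $T=\partial K$. Let $\Sigma=\{(x,f(x)):x\in\partial K\}$, and let $\Sigma_r$ be its closed $r$-neighbourhood in $\mathbb R^{n+1}$. After multiplying by a cutoff equal to $1$ near $\Sigma$, we regard $\gamma$ as a compactly supported $C^k$ function on $\mathbb R^{n+1}$.

The next theorem shows that it is enough to correct $\gamma$ at one scale at a time. The corrections need not vanish on $K$ or agree with each other.

**Theorem 7** *Let $\eta(r)=o(r^k)$. Assume that for each small $r$ there is $u_r\in C^k(\mathbb R^{n+1})$ such that:*

*i) $|D^iu_r|\le C_i\,\eta(r)\,r^{-i}$ on $K_1\times\mathbb R$, for $0\le i\le k$;*

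*ii) $D_x^2(\gamma+u_r)$ is positive semidefinite on $\Sigma_r$.*

*Then $f$ is $C^k$-extendable.*

*Proof* We may assume $\eta>0$ and $C_0=1$. Put $L=2+\max_K|\nabla f|$. For large $j$ set

$$r_j=10^{-j},\qquad v_j=u_{100Lr_j},\qquad \eta_j=r_j^2\,\sup_{l\ge j}\frac{\eta(100Lr_l)}{r_l^2}.$$

Then $\eta_{j+1}\le\eta_j/100$, and $\eta_j=o(r_j^k)$ because $k\ge2$. Moreover $|v_j|\le\eta_j$ and $|D^iv_j|\le C_i\eta_jr_j^{-i}$.

Mollifying $d_K$ at scale $r_j/10$ gives a smooth convex function $d_j$ with $|d_j-d_K|\le r_j/10$ and $|D^id_j|\le C_ir_j^{1-i}$ for $i\ge1$. Define

$$P_j=v_j+10\eta_j\Big(\frac{d_j}{r_j}-2\Big),\qquad\text{so that}\qquad\Big|P_j-10\eta_j\Big(\frac{d_K}{r_j}-2\Big)\Big|\le2\eta_j .$$

Set $u=0$ on $K\times\mathbb R$, and

$$u=M_{\eta_j}(P_j,P_{j+1})\qquad\text{where } r_j\le d_K(x)\le10r_j .$$

Where $d_K=r_j$ we have $P_j\le-8\eta_j$ and $P_{j+1}>0$, so the formula gives $P_{j+1}$ nearby. Where $d_K=10r_j$ we have $P_j\ge78\eta_j$ and $P_{j+1}\le982\eta_{j+1}<10\eta_j$, so it gives $P_j$ nearby. The definitions on consecutive shells therefore coincide near their common boundary.

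On the $j$-th shell, the derivatives of order $i\ge0$ of $P_j/\eta_j$ and $P_{j+1}/\eta_j$ are bounded by $C_ir_j^{-i}$. Since $M_\eta(\alpha,\beta)=\eta M_1(\alpha/\eta,\beta/\eta)$, the chain rule gives

$$|D^iu|\le C_i\eta_jr_j^{-i}=o(d_K^{\,k-i}).$$

It follows that $u$ is $C^k$ near $K\times\mathbb R$, and that its derivatives vanish on $K\times\mathbb R$.

Let $\Gamma=\gamma+u$. On $\Sigma$ we have $\Gamma=1$ and $\Gamma_t<0$. So $\Gamma(x,F(x))=1$ defines a $C^k$ function $F$ near $\partial K$, equal to $f$ at the points of $K$. We set $F=f$ on the rest of $K$.

Let $x$ lie in the $j$-th shell, with $j$ large. The point $(x,F(x))$ is within $Ld_K(x)\le100Lr_{j+1}$ of $\Sigma$. By ii), both $\gamma+P_j$ and $\gamma+P_{j+1}$ have positive semidefinite $x$-Hessians there. The same is then true of

$$\Gamma=M_{\eta_j}(\gamma+P_j,\gamma+P_{j+1}).$$

By (3), $F$ satisfies condition i) of Theorem 2 on $\operatorname{int}K_s$ for some $s>0$. For small $s$ its only critical points there are those of $f$ in $\operatorname{int}K$. Thus $F$ is pseudoconvex on $\operatorname{int}K_s$, and Theorem 6 applies to $F$. □

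## IV. Case $k=2$

We can now prove the main result.

**Theorem 8** *Assume (H) with $k=2$. Then $f$ is $C^2$-extendable if and only if $\Theta(r)=o(r^2)$.*

*Proof* Necessity is in Theorem 3. For sufficiency we construct the functions $u_r$ of Theorem 7.

On $\Sigma_{2r}$ we have $|\gamma-1|\le Cr$. So there is a fixed multiple $R$ of $r$ such that $y=x/\gamma(x,t)$ is within $R$ of $\partial K$ for all $(x,t)\in\Sigma_{2r}$. Define

$$A_t=\operatorname{conv}\{z\in K_R:f(z)\le t\},\qquad\bar\gamma(x,t)=\inf\{\sigma>0:x\in\sigma A_t\}.$$

The extended-valued function $\bar\gamma$ is convex in $x$ and nonincreasing in $t$. As in the Hyers–Ulam argument [10], Carathéodory's theorem and $n$ applications of the definition of $\Theta$ give

$$f\le t+n\Theta(R)\quad\text{on }A_t. \tag{7}$$

Let $(x,t)\in\Sigma_{2r}$. Since $y\in A_t$, we have $\bar\gamma\le\gamma$. Suppose that $x\in\sigma A_t$ with $\sigma<\gamma$. Then $sy\in A_t$ for $1\le s\le\gamma/\sigma$. By (4), $f(sy)\ge t+\lambda(s-1)$ for $1\le s\le1+\lambda$. For small $r$ we have $n\Theta(R)<\lambda^2$, so (7) forces $\gamma/\sigma\le1+n\Theta(R)/\lambda$. Hence

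$$\gamma-C\Theta(R)\le\bar\gamma\le\gamma\quad\text{on }\Sigma_{2r}.$$

Let $e=\bar\gamma-\gamma$ on $\operatorname{int}\Sigma_{2r}$ and $e=0$ elsewhere. This function is measurable, since $\bar\gamma$ is continuous in $x$ and monotone in $t$ on that open set. Put

$$\varepsilon=\max\big\{r,\ (\Theta(R)/r^2)^{1/3}\big\},\qquad\rho=\varepsilon r.$$

By assumption $\varepsilon\to0$. With an even nonnegative mollifier $\varphi_\rho$ of radius $\rho$ in $\mathbb R^{n+1}$, define

$$u_r=(\gamma+e)*\varphi_\rho-\gamma .$$

Near $\Sigma_r$ the function $\gamma+u_r$ is an average of translates of $\bar\gamma$. So condition ii) of Theorem 7 holds.

To check i), note that $|e|\le C\varepsilon^3r^2$ gives

$$|D^i(e*\varphi_\rho)|\le C\varepsilon^{3-i}r^{2-i},\qquad i=0,1,2.$$

The derivatives of order $0,1,2$ of $\gamma*\varphi_\rho-\gamma$ are bounded by $C\rho^2$, $C\rho$ and $\omega(\rho)$ respectively, where $\omega$ is the modulus of continuity of $D^2\gamma$. Thus i) holds with $\eta(r)=(\varepsilon+\omega(\rho))r^2=o(r^2)$. □

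In particular, $f$ is $C^2$-extendable as soon as some quasiconvex function near $K$, even a discontinuous one, differs from $f$ by $o(d_K^2)$.

## V. Case $k=\infty$

We first give a sufficient condition which is valid for every order.

**Theorem 9** *Assume (H) with $2\le k\le\infty$. If $\kappa(r)=o(r^k)$, then $f$ is $C^k$-extendable.*

*Proof* For $(x,t)\in\Sigma_r$ we have $x/\gamma\in K_{Cr}$. By (5), $D_x^2\gamma+C\kappa(Cr)I$ is positive semidefinite on $\Sigma_r$. Apply Theorem 7 with $u_r=C\kappa(Cr)|x|^2$ and $\eta(r)=\kappa(Cr)$. □

**Theorem 10** *Assume (H) with $k=\infty$. The following are equivalent:*

*i) $f$ is $C^\infty$-extendable;*

*ii) $\Theta(r)=o(r^\infty)$;*

*iii) $\kappa(r)=o(r^\infty)$.*

*Proof* By Theorems 3 and 9 we only have to show that ii) implies iii). Let $x,w$ attain $\kappa(r)$. For $0<s\le r$,

$$f(x\pm sw)\le f(x)-\kappa(r)s^2/2+Cs^3 .$$

Hence $\kappa(r)\le2\Theta(2r)/s^2+2Cs$. Now take $s=r^m$ with $m$ arbitrary. □

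**Corollary 11** *Assume (H), with $f$ real analytic and $K$ a polytope. Then $f$ is $C^\infty$-extendable if and only if $f$ itself is pseudoconvex on a neighbourhood of $K$.*

*Proof* The function $\kappa$ is bounded and subanalytic. Near $0^+$ such a function either vanishes identically or is asymptotic to a nonzero multiple of a power of $r$ (see [8]). So iii) of Theorem 10 means that $\kappa(r)=0$ for small $r$, and Theorem 2 applies. □

## VI. The particular case of convex functions

Let $g$ be $C^k$ near $K$ and convex on $K$. Here critical points on $\partial K$ are allowed. Set

$$\Theta_c(r)=\max\{g(\lambda x+(1-\lambda)y)-\lambda g(x)-(1-\lambda)g(y):\ x,y\in K_r,\ 0\le\lambda\le1\},$$

$$\kappa_c(r)=\max\{-w^TD^2g(x)w:\ x\in K_r,\ |w|\le1\}.$$

For $R>\max_K|g|$, the function $f(x,z)=g(x)-z$ satisfies (H) on $K\times[-R,R]$. It has $\Theta\le\Theta_c$ and $\kappa\le\kappa_c$.

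**Lemma 12** *The function $g|_K$ has a convex $C^k$ extension to $\mathbb R^n$ if and only if $g(x)-z$ is $C^k$-extendable.*

*Proof* One implication is immediate. Conversely, let $F$ be a pseudoconvex extension of $g(x)-z$. The equation $F(x,z)=0$ defines a $C^k$ function $z=\tilde g(x)$ near some $K_{2s}$, with $\tilde g=g$ on $K$ and $F_z<0$ on its graph. The vector $W=(w,w^T\nabla\tilde g)$ is orthogonal to $\nabla F$, so

$$w^TD^2\tilde g\,w=-W^TD^2F\,W/F_z\ge0 .$$

Let $\chi$ be a smooth cutoff equal to $1$ on $K_s$ and supported in $K_{2s}$. For large $A$, the function $\chi\tilde g+A\,M_1(0,\psi_s)$ is convex on $\mathbb R^n$ and equals $g$ on $K$. □

**Corollary 13** *i) If $g$ is $C^2$, then $g|_K$ has a convex $C^2$ extension to $\mathbb R^n$ if and only if $\Theta_c(r)=o(r^2)$.*

*ii) If $g$ is $C^m$, $4\le m<\infty$, and $\kappa_c(r)=o(r^{m-2})$, then $g|_K$ has a convex $C^{m-2}$ extension to $\mathbb R^n$.*

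*Proof* Necessity in i) follows from (2). The rest follows from Lemma 12 and Theorems 8 and 9. □

The hypothesis in ii) is a restatement of the necessary condition $(CW^m)$ of [3]. There it yields a $C^{m-n-1}$ extension from any compact convex set, and a $C^{m-1}$ extension from a finite intersection of ovaloids.

The condition in i) can fail even for a cubic polynomial on a disc.

**Example 14** *The function $g=x_2^2+x_1^2x_2$ is convex where $x_2\ge x_1^2$, hence on the disc $K=\{x_1^2+x_2^2\le x_2\}$. For small $s$ it vanishes at the points $(\pm s,-s^2)\in K_{3s^2}$, and it equals $s^4$ at their midpoint. So $\Theta_c(r)\ge r^2/9$, and $g|_K$ has no convex $C^2$ extension.*

## VII. Case $3\le k<\infty$

### VII.A. Failure of the three-point criterion

**Theorem 15** *For every integer $k\ge3$ there is a rational function $g$, smooth near a box $K\subset\mathbb R^3$ and convex on $K$, such that $\Theta_c(r)=o(r^k)$ and $\kappa_c(r)=O(r^k)$, but $g|_K$ has no convex $C^k$ extension.*

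By Lemma 12, the two conditions of Theorem 3 are therefore not sufficient in $\mathbb R^4$, and $o(r^k)$ cannot be weakened to $O(r^k)$ in Theorem 9. Taking $k=m-1$ shows that the class $C^{m-2}$ in Corollary 13 is optimal.

*Proof* We use variables $(s,y)\in\mathbb R\times\mathbb R^2$. Let $v(s)=(1,1+s)^T$, and let $B(s)$ be the polynomial matrix with $B''=-vv^T$, $B(0)=I$, $B'(0)=0$. Set

$$Q=y^TB(s)^{-1}y,\qquad P=s^2y_2^k,\qquad g=Q-\varepsilon P,\qquad K=[-\alpha,\alpha]\times[0,1]^2,$$

where first $\alpha>0$ and then $\varepsilon>0$ are chosen small. We work in the slab $|s|\le2\alpha$.

Put $\xi=B^{-1}y$, and let dots denote derivatives along a line with direction $(\sigma,\zeta)$. Then

$$\dot\xi=B^{-1}(\zeta-\sigma B'\xi),\qquad\ddot Q=2\dot\xi^TB\dot\xi+\sigma^2(v^T\xi)^2 . \tag{8}$$

*Convexity on $K$ and the bound on $\kappa_c$.* The quantity $N=|\dot\xi|^2+\sigma^2|y|^2$ is comparable to $|\zeta|^2+\sigma^2|y|^2$. Consider the cone $\mathcal C=\{y_1+y_2\ge|y|/2\}$, which contains $\mathbb R^2_+$. For small $\alpha$, (8) gives $\ddot Q\ge|\dot\xi|^2$ everywhere and $\ddot Q\ge N/16$ when $y\in\mathcal C$.

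Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to $1$ on the ball of radius $6$, and let $P_r=(1-\chi(y/r))P$. Both $|\ddot P|$ and $|\ddot P_r|$ are at most $C|y|^{k-2}N$, with $C$ independent of $r$. Choose $\varepsilon$ with $\varepsilon C2^{k-2}\le1/32$.

Then $\ddot g\ge0$ when $y\in\mathcal C$ and $|y|\le2$, so $g$ is convex on $K$. A point of $K_r$ with $y\notin\mathcal C$ has $|y|<5r$, and there $\ddot g\ge-C\sigma^2|y|^k$. Thus $\kappa_c(r)=O(r^k)$.

*The bound on $\Theta_c$.* The same estimates show that $Q/2-\varepsilon P_r$ is convex on $K_r$. In the variables $z=(s,Y)$, with $Y=y/r$, the remaining part of $g$ is

$$\tfrac12r^2Q(z)-\varepsilon r^k\tilde P(z),\qquad\tilde P(s,Y)=\chi(Y)P(s,Y).$$

Let $E(z',z)=Q(z')-Q(z)-\nabla Q(z)^T(z'-z)\ge0$. If $E(z',z)=0$ with $z'\ne z$, then (8) vanishes along $[z,z']$. In that case $\sigma\neq0$, and $\xi$ is a constant vector orthogonal to $v(s)$ for an interval of values of $s$. So $\xi=0$, and both points lie on the axis $Y=0$.

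We claim that for each $\delta>0$ there is $A$ such that, on the whole slab,

$$|\tilde P(z')-\tilde P(z)|\le\delta+A\,E(z',z). \tag{9}$$

Otherwise, since $\tilde P$ is bounded, there is a sequence of pairs with $E\to0$ and $|\tilde P(z')-\tilde P(z)|>\delta$. The numbers $\nu=\max\{|Y|,|Y'|\}$ stay away from $0$, because $\tilde P$ vanishes on the axis. Dividing $Y$ and $Y'$ by $\nu$ divides $E$ by $\nu^2$. Compactness and the description of the zeros of $E$ then give $s-s'\to0$ and $(Y-Y')/\nu\to0$. Along a subsequence with $\nu$ bounded, this contradicts the continuity of $\tilde P$. If $\nu\to\infty$, both points leave the support of $\tilde P$, again a contradiction.

Now let $z=\lambda z^1+(1-\lambda)z^2$ and write $J\phi=\lambda\phi(z^1)+(1-\lambda)\phi(z^2)-\phi(z)$. Averaging (9) gives $J\tilde P\le\delta+A\,JQ$. Since $k\ge3$, we have $\varepsilon Ar^k\le r^2/2$ for small $r$, and then $\Theta_c(r)\le\varepsilon\delta r^k$. As $\delta$ is arbitrary, $\Theta_c(r)=o(r^k)$.

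*Nonexistence of an extension.* Let $\xi^0=(-1-s,1)^T$, $q=B\xi^0$ and $e=B'\xi^0$. At the point $(s,rq(s))$ and in the direction $(1,re(s))$, formula (8) gives $\ddot Q=0$. The ratio $\ddot P/r^k$ does not depend on $r$ and equals $2$ at $s=0$. Hence $\ddot P\ge r^k$ if $\alpha$ is small.

Suppose that $g+u$ is a convex $C^k$ extension, and put $U(s,Y)=r^{-k}u(s,rY)$. By (2), $U$, $\nabla_YU$ and $D_Y^2U$ tend to $0$ as $r\to0$, uniformly for $|s|\le\alpha$ and bounded $Y$. Convexity requires

$$U_{ss}+2e^T\nabla_YU_s+e^TD_Y^2U\,e\ge\varepsilon\quad\text{at }(s,q(s)).$$

By the chain rule, the left side equals

$$\frac{d^2}{ds^2}\big[U(s,q(s))\big]+2(e-q')^T\frac d{ds}\big[\nabla_YU(s,q(s))\big]+o(1).$$

Multiply by a nonnegative test function on $(-\alpha,\alpha)$ with integral $1$, and integrate by parts. Letting $r\to0$ gives $0\ge\varepsilon$, a contradiction. □

### VII.B. Polytopes with a strict condition on the facets

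On a polytope, a strict second order condition along the facets makes the necessary curvature condition sufficient.

**Theorem 16** *Assume (H), with $2\le k<\infty$ and $K$ a polytope. Suppose that $w^TH(x)w>0$ whenever $x$ lies on a facet and $w\neq0$ is parallel to that facet and orthogonal to $\nabla f(x)$. Then $f$ is $C^k$-extendable if and only if $\kappa(r)=o(r^{k-2})$. In particular, $f$ is $C^2$-extendable.*

*Proof* Only sufficiency is needed. Let $\ell_i(x)\le0$ be the facet inequalities, with unit normals $\nu_i$. Outside $K$ we have $\max_i\ell_i\le d_K\le L\max_i\ell_i$ for some $L$. By compactness there is $\delta>0$ such that $w^TH(x)w>0$ for a unit vector $w$ whenever $d_K(x)$, $|\ell_i(x)|$, $|\nu_i^Tw|$ and $|w^T\nabla f(x)|$ are all at most $\delta$.

Take a smooth probability density $\varphi$ supported in $[1,2]$. Set $\theta(s)=0$ for $s\le0$ and, for small $s>0$,

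$$\theta(s)=2\delta^{-2}\int\kappa(Ls\tau)\varphi(\tau)\,d\tau .$$

This function is nondecreasing. A change of variable gives $\theta^{(i)}(s)=o(s^{k-2-i})$, so $\theta$ is $C^{k-2}$. Let $G''=\theta$ with $G=0$ on $(-\infty,0]$, and put $F=f+\sum_iG(\ell_i)$.

Let $x\notin K$ be close to $K$, and let $s=\ell_i(x)$ be the largest violation. Then $|\nabla F-\nabla f|\le Cs\,\theta(s)$. Take a unit vector $w\perp\nabla F(x)$. If $|\nu_i^Tw|\le\delta$, then $w^TD^2Fw\ge w^THw>0$. Otherwise, for small $s$,

$$w^TD^2Fw\ge-\kappa(Ls)-Cs\,\theta(s)+\delta^2\theta(s)\ge0 .$$

Theorems 2 and 6 now apply to $F$. □

## VIII. Generalized fractional functions

We first make Theorem 8 explicit in the plane. Let $n=2$, let $K$ be a polygon, and assume (H) with $k=\infty$. Near $\partial K$ let $\tau$ be a smooth unit field orthogonal to $\nabla f$, and set

$$b=\tau^TH\tau,\qquad Z=\{x\in\partial K:b(x)=0\}.$$

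Call $x\in Z$ **blocking** if it lies on an edge along which both $f$ and $b$ have zero derivative at $x$.

**Theorem 17** *In this setting, assume $\nabla b\ne0$ on $Z$.*

*i) If $Z=\emptyset$, then $f$ is $C^\infty$-extendable.*

*ii) If $Z\neq\emptyset$ and no point is blocking, then $f$ is $C^2$-extendable but not $C^3$-extendable.*

*iii) If some point is blocking, then $f$ is not $C^2$-extendable.*

*Proof* If $Z=\emptyset$, then $\kappa(r)=0$ for small $r$, which gives i). Otherwise $\kappa(r)\ge r/C$, and Theorem 3 excludes a $C^3$ extension. Near $\partial K$ we have $b\ge0$ on $K$. Hence $b\ge-Cr$ on $K_r$ there, and $\nabla b$ is an inner normal to $K$ at each point of $Z$.

For iii), choose orthonormal coordinates in which the origin is blocking, its edge contains a segment $[0,\alpha]\times\{0\}$, and $K\subset\{x_2\ge0\}$. Then $b=\lambda x_2+O(|x|^2)$ with $\lambda>0$. The level curve of $f$ through $(0,-r/2)$ is a graph $x_2=\phi(x_1)$ with $\phi'(0)=O(r)$ and $\phi''=O(1)$.

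For a small fixed $\varepsilon$, the arc $0\le x_1\le\varepsilon\sqrt r$ satisfies $|\phi+r/2|\le r/4$. So it lies in $K_r$, and $b\le-\lambda r/8$ on it. Since $f_{x_2}\phi''=-(1+\phi'^2)b$, the value of $f$ at the midpoint of its chord exceeds the value on the arc by at least $r^2/C$. Thus $\Theta(r)\ge r^2/C$.

For ii) we show that $\Theta(r)=O(r^3)$ and apply Theorem 8. Suppose $\Theta(r)>0$ and let $x,y,z$ attain it. Let $\phi$ be the restriction of $f$ to $[z,y]$, parametrized by arclength with direction $w$. Then $\phi'(0)=0$, and $\Theta(r)$ is at most the integral of $|\phi'|$ over $\{\phi'<0\}$.

Let $m$ be the initial point of a component of this set. There $\phi'=0$ and $\phi''\le0$, and pseudoconvexity gives $m\notin\operatorname{int}K$. So $w=\pm\tau(m)$ and $-Cr\le b(m)\le0$. In particular $m$ is close to $Z$. Put $Z_0=\{x\in Z:\tau^T\nabla b=0\}$.

At $x^0\in Z_0$ the line with direction $\tau$ supports $K$. It contains no edge, since $x^0$ is not blocking. So $x^0$ is a vertex and the only contact point, and $b\ge|x-x^0|/C-Cr$ on $K_r$ near $x^0$. If some $m$ lies in a small fixed neighbourhood of $x^0$, it follows that $|m-x^0|=O(r)$. Moreover $\pm w$ stay at a positive angle from the cone generated by $K-x^0$. The whole segment then has length $O(r)$. On it $\phi''=O(r)$, and hence $\Theta(r)=O(r^3)$.

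In the remaining case $|w^T\nabla b(m)|\ge1/C$ for every $m$. Differentiating $\tau^T\nabla f=0$ shows that the derivative of $\tau$ along $w$ at $m$ is $O(|b(m)|)$. Therefore $\phi'''=w^T\nabla b+O(r)$ at $m$. Within a fixed distance of $m$, the functions $\phi'''$ and $w^T\nabla b$ thus have a common sign and modulus at least $1/C$.

If this sign is positive, the component has length $O(r)$, because $\phi''(m)\ge-Cr$. If it is negative, the bound $b\ge-Cr$ forces the segment to end within $O(r)$ of $m$. Either way the component contributes $O(r^3)$. The number of components is bounded, since $\phi'$ has at most two zeros within that fixed distance of each $m$. □

Now let $f$ be given by (1), with $\operatorname{rank}[c,d]=2$. Let $K\subset\{d^Tx+d_0>0\}$ be a polytope with nonempty interior on which $f$ is pseudoconvex. By [5, Theorem 3], $\operatorname{rank}[a,c,d]\le2$, so $a=\alpha_1c+\alpha_2d$. Let $\Pi$ be the image of $K$ under the map $y=(c^Tx+c_0,\ d^Tx+d_0)$. Up to a constant, $f$ equals

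$$\hat f(y)=\alpha_1y_1+\alpha_2y_2+y_1y_2^{-p}.$$

In these variables the function introduced in [5, (15)] is

$$h(y)=(1-p)y_1y_2^{-p}+(p+1)\alpha_1y_1+2\alpha_2y_2 .$$

**Corollary 18** *Assume that $\alpha_1y_2^p+1\ne0$ on $\Pi$, and that $\alpha_2\neq0$ or $a=0$.*

*i) $f$ is $C^\infty$-extendable if and only if it is $C^3$-extendable, if and only if $h$ has no zero on $\partial\Pi$.*

*ii) $f$ is $C^2$-extendable if and only if no edge of $\Pi$ contains a zero of $h$ at which both $\hat f$ and $h$ have zero derivative along that edge.*

*Proof* Since $\partial\hat f/\partial y_1\ne0$ on $\Pi$, both $f$ and $\hat f$ satisfy (H), and $\tau_2\neq0$. Direct computation, as in [5, (17)], gives for $\hat f$

$$b=\frac{p\,\tau_2^2}{y_2^2(\alpha_1y_2^p+1)}\,h .$$

If $h=\partial h/\partial y_1=0$ at a point, then $\alpha_2=0$ and $\alpha_1\ne0$, which is excluded. So Theorem 17 applies to $\hat f$ on $\Pi$, with $h$ in place of $b$.

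An extension of $\hat f$ gives one of $f$ by composition. In the other direction, the image of $K_r$ contains $\Pi_{r/C}$. The lower bounds $\kappa\ge r/C$ and $\Theta\ge r^2/C$ obtained in Theorem 17 therefore pass from $\hat f$ to $f$, and Theorem 3 applies. □

All three possibilities occur among the functions studied in [5].

**Example 19** *For $\alpha,\beta\in\{0,1\}$ let*

$$f(x)=-\frac{\alpha x_1+2x_2+\beta}{(x_1+x_2+1)^2},\qquad K=[0,1]^2 .$$

*Each of these functions is pseudoconvex on $\mathbb R^2_+$, being a nonpositive affine function divided by a positive convex one. Here $h=-f$.*

- *If $\beta=1$, then $h>0$ on $K$, and $f$ is $C^\infty$-extendable.*
- *If $\beta=0$ and $\alpha=1$, the only zero of $h$ in $K$ is the origin, which is not blocking. So $f$ is $C^2$-extendable but not $C^3$-extendable.*
- *If $\alpha=\beta=0$, every point of the edge $x_2=0$ is blocking, and $f$ is not $C^2$-extendable. By Theorem 6, no $C^2$ function which agrees with $f$ on $K$ is pseudoconvex on a neighbourhood of $K$.*

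## IX. Conclusion

For a pseudoconvex function on a convex body with no critical point on the boundary, a single three-point condition decides whether a $C^2$ or a $C^\infty$ pseudoconvex extension exists. In particular, it identifies which of these functions can be reached by applying the second order characterization on a larger open set. Example 19 shows that the class (1) contains functions which cannot.

For $3\le k<\infty$ we have a sufficient condition with the optimal exponent, and an exact one under the assumptions of Theorem 16. We do not have a general characterization for these orders, and Theorem 15 shows that the conditions of Theorem 3 do not provide one. Boundary critical points of nonconvex functions and unbounded domains also remain to be studied.
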